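# Decentralized Queues Can Share the Cost of Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In an online queuing system, $N$ queues send packets to $K$ servers with unknown rates, and each server attempts only the oldest packet it receives. Sentenac, Boursier and Perchet showed that decentralized learning can stabilize every such system with slack larger than $1$, with queue lengths bounded by an exponential in $K^2$. Later work obtained bounds polynomial in $K$ in related models. We show that a polynomial dependence on the size of the system is itself unnecessary. In the original model, we give a decentralized algorithm whose longest queue has size $\tilde O(K/(N\underline\lambda\Delta))$, at every time and in every moment. Here $\underline\lambda$ is the smallest arrival rate and $\Delta$ is the margin. When $K=O(N)$ and arrival rates are bounded away from zero, the bound is polylogarithmic in $K$. A lower bound, valid even for centralized policies, matches it up to logarithmic factors in all four parameters whenever $N\underline\lambda\ge1$.

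## 1 Introduction

A large system has more to learn than a small one, but it also has more learners. Under central control, these two effects may cancel. When each learner sees only its own outcomes, it is unclear whether one can profit from the experiments of another, and the effort of avoiding each other may grow with their number.

The queuing systems of Gaitonde and Tardos (2020) make this question quantitative. Packets that are not cleared stay in their queue, so time spent on learning or coordination appears as backlog. Sentenac, Boursier and Perchet (2021) proved that their decentralized algorithm ADeQuA is stable whenever the slack exceeds $1$. Their bound grows like $2^{5K^2}$ and like $\Delta^{-5}$, and they asked whether its dependence on the size of the system could be improved. Freund, Lykouris and Weng (2022) obtained polynomial bounds in a model where queues attach bids to their packets.

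A linear dependence on $K$ might look like the limit, since a single queue already accumulates $\Omega(K/\Delta)$ packets while searching for a good server (Freund et al., 2023). We show that $N$ decentralized queues can divide this cost by $N$. Our algorithm, SoLeQ (Sorting and Lending Queues), has the same information as ADeQuA.

**Theorem 1** (Theorem 3 and Proposition 1, informal). *If the slack is larger than $1$ and all queues run SoLeQ, then for all $t$ and $r\ge1$,*
$$\mathbb E\Big[\max_i (Q_t^i)^r\Big]^{1/r}\le C_r\,\frac{K}{N\underline\lambda\Delta}\,\ln^{12}\frac{2K}{\underline\lambda\Delta}.$$
*Conversely, every policy, even a centralized one, has an instance on which some queue reaches expected length $\Omega\big(\frac1\Delta\big(\frac{K}{1+N\underline\lambda}+\ln K\big)\big)$.*

For $K=O(N)$ and fixed $\underline\lambda$ and $\Delta$, the best worst-case queue length is thus $(\ln K)^{\Theta(1)}$. In this regime the backlog due to learning disappears after polylogarithmically many rounds, before any queue could have tried every server once. To our knowledge, no earlier learning algorithm for these systems guarantees queue lengths sublinear in $K$.

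Section 2 recalls the model and Section 3 gives the lower bound. Section 4 describes SoLeQ and states its guarantees. Complete proofs are in the appendices.

### 1.1 Additional related work

Krishnasamy et al. (2016) studied bandit learning of service rates through queue-length regret. Freund et al. (2023) showed that the largest time-averaged excess backlog of a single queue with slackness $\varepsilon$ is $\tilde\Theta(K/\varepsilon)$ in the worst case. For centralized multi-queue systems they obtained $\tilde O(1/\varepsilon)$, with factors polynomial in the dimension.

The closest decentralized result is that of Freund et al. (2022). It is polynomial in $K$ and scales as $\tilde O(\varepsilon^{-3})$ (see Freund et al., 2023, Table 1). It allows service rates that depend on the queue, and needs neither identifiers nor shared randomness. On the other hand, it uses bids, requests from empty queues, and a known lower bound on the slackness. Both papers bound time averages of first moments, whereas we bound every moment of the longest queue at every time. Selfish queues, for which the guarantees require extra capacity, are studied by Gaitonde and Tardos (2020, 2021), Fu et al. (2022), and Palma Foster and Tardos (2026).

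Signalling through collisions is a standard tool in multiplayer bandits (Boursier and Perchet, 2019), including when one player wins the collision (Sankararaman et al., 2021). The idea of making an older packet block a newer one appears in Remark 1 of Sentenac et al. (2021), where it serves to estimate arrival rates. We use it to transmit bits. A leader, or an exchange between all pairs, would take at least of order $N$ rounds, which is too slow here. We use the sorting networks of Batcher (1968) instead. Our allocation rule is a discrete version of the level algorithm of Horvath et al. (1977), and our phases of increasing accuracy follow the pattern of elimination algorithms (Even-Dar et al., 2006).

## 2 Queuing model

There are $N$ initially empty queues and $K\ge N$ servers. In each round $t=1,2,\dots$:

- Queue $i$ receives a packet, stamped $t$, with probability $\lambda_i$. It may then send one packet of its choice to one server of its choice.
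- Server $k$ selects the oldest packet sent to it and tosses a coin with success probability $\mu_k$. On success this packet is cleared. All uncleared packets return to their queues.

All arrivals and coins are independent. The rule for breaking ties between packets will not matter. We write $Q_t^i$ for the length of queue $i$ at the end of round $t$. The system is *strongly stable* if every moment of every $Q_t^i$ is bounded uniformly in $t$.

A queue observes only its own arrivals and whether its own packet was cleared. As in ADeQuA, the queues know $N$ and $K$, have distinct identifiers in $[N]$, and share a clock and a source of randomness. They know nothing about the rates. An empty queue cannot send anything.

Let $x_{(1)}\ge x_{(2)}\ge\cdots$ denote the sorted entries of a vector $x$, and define
$$\Delta(x,y)=\min_{k\le N}\frac1k\sum_{j\le k}\big(y_{(j)}-x_{(j)}\big).$$
The *margin* is $\Delta=\Delta(\lambda,\mu)$. The *slack* is $\eta=\min_{k\le N}\sum_{j\le k}\mu_{(j)}/\sum_{j\le k}\lambda_{(j)}$, so $\eta>1$ exactly when $\Delta>0$. We assume $\Delta>0$ and $\underline\lambda=\min_i\lambda_i>0$, and put
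$$\bar\mu=\frac1K\sum_k\mu_k,\qquad \kappa=\frac{K}{N\underline\lambda},\qquad H=\ln\frac{2K}{\underline\lambda\Delta}.$$
The cases $k=1$ and $k=N$ in the definition of the margin give
$$\lambda_i+\Delta\le1,\qquad \bar\mu\ge\frac NK(\underline\lambda+\Delta)\ge\frac1\kappa. \tag{1}$$

The result we improve is the following.

**Theorem 2** (Sentenac et al., 2021). *If $\eta>1$ and all queues run ADeQuA, then for all $i$, $t$ and $r\in\mathbb N$,*
$$\mathbb E[(Q_t^i)^r]\le C_rKN\left(\frac{N^{5/2}K^{5/2}\,2^{5(K^2-K+1)}}{(\min(1,K\bar\mu)\,\underline\lambda)^{5/4}\,\Delta^5}\right)^r .$$

Throughout, $O$, $\Theta$, $\lesssim$ and $\gtrsim$ hide absolute constants, and $C_r$ depends only on $r$.

## 3 The case for shared exploration

Testing a server requires a packet. The traffic entering the system therefore limits how fast it can learn, however well the queues cooperate.

**Proposition 1.** *Let $N\ge2$, $K\ge\max(N,16)$, $0<\underline\lambda\le\frac14$ and $0<\Delta\le\frac18$. For every policy, centralized or not, there is an instance with these four parameters on which*
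$$\sup_t\mathbb E[Q_t^1]\ge\frac{1}{1600\,\Delta}\max\Big(\frac{K}{1+N\underline\lambda},\ \ln K\Big).$$

*Sketch of proof.* Only one server is fast enough for queue $1$, and it beats the others by $2\Delta$. Finding it takes of order $K/\Delta^2$ attempts, while the system can make only $O(1+N\underline\lambda)$ attempts per round on average. Even if every server were tried in every round, of order $\ln K/\Delta^2$ rounds would be needed. Meanwhile queue $1$ grows at a rate of order $\Delta$. The proof, in Appendix A, adapts the arguments of Auer et al. (2002) and Freund et al. (2023). ∎

To approach this bound, a queue must use servers that other queues have discovered. It also has no time to hear from every other queue, or to receive the full vector $\mu$. Both the estimates and the computation of the schedule must be distributed.

## 4 A decentralized algorithm

SoLeQ works in epochs. For $T=1,2,4,\dots$, *epoch $T$* consists of the rounds $T\le t<2T$. Within it we put
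$$\ell=\lceil\log_2(2KT)\rceil,\qquad D=\lfloor T/(7\ell)\rfloor,\qquad G=\lceil K/N\rceil .$$
The epoch is cut into *blocks* of $D$ rounds. Each block has a *density* $\alpha$, and a shared coin declares each of its rounds *special* with probability $\alpha$. All other rounds, including those after the last block used, are *ordinary*. Shared random variables are independent and are indexed by the round in which they are drawn.

**Exploitation.** A *schedule* with $J$ slots assigns to each queue a server, or none, for every pair $(a,h)\in[J]\times\{0,\dots,G\}$. Each queue stores only its own part. To *play* a schedule, the queues draw a shared uniform pair $(a,h)$, and each sends its oldest available packet, if any, to its assigned server. The *rate* of queue $i$ is the expected service rate of its assigned server, counting $0$ for none. The schedule is *collision-free* if no pair $(a,h)$ assigns one server to two queues.

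Ordinary rounds play the last schedule of the previous epoch. A queue that has no such schedule stays idle in them. No other information passes between epochs.

**Exploration.** At the start of the epoch, the servers are placed in an $N\times G$ array, possibly with empty entries. Each column is shifted cyclically by its own shared uniform amount. Row $i$ is the *pool* of queue $i$, which *owns* these servers and keeps their statistics.

A *sample* is the outcome of an attempt made in a special round of a Survey or Test block, by a queue that received a packet in that same round. Which attempts count as samples thus does not depend on queue lengths.

**Algorithm 1: one epoch of SoLeQ.** Each named item takes one block.

1. **Count** (density $0$). Queue $i$ computes $d_i$, its number of arrivals in the block divided by $D$.
2. **Agree** (density $\sqrt{K/(NT)}$). All queues learn $\min_i d_i$ and set
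$$\hat\kappa=\frac{2K}{N\min_i d_i},\qquad J=\Big\lfloor\ell^{-3}\sqrt{T/\hat\kappa}\Big\rfloor,\qquad P=\lfloor\log_2(J/\ell^2)\rfloor .$$
3. **Survey** (density $1/J$). In a special round, the queues draw a shared uniform $h\in[G]$, and each tries the $h$-th entry of its pool. Let $\hat\mu_k$ be the sample mean of server $k$, and let $z_k=\lfloor J\hat\mu_k\rfloor$. Server $k$ is a *candidate* if $z_k\ge1$. Its owner initializes a lower estimate $L_k=0$, whether or not it is a candidate.
4. **Agree** (density $\sqrt{K/(NT)}$). All queues learn
$$b=\max\Big(1,\ \max_i\Big\lceil\frac1J\sum_{k\in\text{pool }i}z_k\Big\rceil\Big).$$
5. For each phase $p=0,\dots,P$:
   - **Plan** (density $\ell^3/J$). Build schedule $p$ by Algorithm 2. If $p=P$, stop.
   - **Test** (density $2^{p-P}$). Special rounds play schedule $p$.
   - **Report** (density $\ell^3/J$). The owner of each candidate $k$ learns the number $n$ of samples of $k$ in this Test block and the number $S$ of successes among them. It sets $L_k=(S-\ell\sqrt S-\ell^2)_+/n$, rounded down to a multiple of $1/D$, or $L_k=0$ if $n=0$.

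Since $P+1\le\ell$, at most $7\ell$ blocks are used. In early epochs or after a decoding error, a queue may meet an instruction it cannot carry out, such as a division by zero. It then stays idle for the rest of the epoch and produces no schedule.

The next three subsections specify the Agree, Plan and Report blocks. Their lemmas are proved in Appendix B.

### 4.1 Choice of a signalling scheme

A *record* is a string of $c\ell$ bits, where the absolute constant $c$ is large enough for the tuples used below. In a *step*, each queue sends at most one record and receives at most one, according to a pattern known to all. Such a pattern is a union of paths and cycles, so it splits into three sets of disjoint sender–receiver pairs. These sets are handled in turn.

Each bit is transmitted by $\ell^2$ *trials* followed by a majority vote. A block carrying $s$ steps is divided into $3cs\ell^3$ trials of $3m$ rounds each, with $m$ as large as possible. All pairs of the current set run the following trial in parallel.

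- During the first $m$ rounds, the sender sets aside the first packet that reaches it, if any. During the next $m$ rounds, the receiver does the same. These packets are unavailable in ordinary rounds.
- In each special round among the last $m$, the queues draw a shared uniform offset $y\in[K]$ and a shared uniform *label* in $\{0,1\}$. The pair with receiver $i$ uses server $y+i \pmod K$. The receiver always sends its packet. The sender sends its packet only if the label differs from its bit. Each stops once its packet is cleared.
- The receiver votes for the label of the round in which its packet was cleared, and abstains if there is no such round. Packets still set aside are then released.

Nothing else is sent in the special rounds of these blocks. A queue never has more than one packet set aside, however long the epoch is.

We say that an event holds *with high probability* (w.h.p.) if it fails with probability at most $C\exp(-\ell^2/C)$ for an absolute constant $C$. This property is preserved by intersecting $2^{O(\ell)}$ events.

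**Lemma 1.** *There is an absolute constant $C_1$ such that the following holds. If a block of density $\alpha$ carries $s$ steps and $D\min(\underline\lambda,\alpha\bar\mu)\ge C_1s\ell^3$, then w.h.p. all its records are delivered correctly, whatever the queue lengths at its start.*

**Lemma 2.** *Suppose records are delivered correctly.*

1. *If each queue holds one number, all queues can learn the minimum or the maximum in $\lceil\log_2N\rceil$ steps.*
2. *If each queue holds $m$ records from a totally ordered set, then in $O(m\ell^2)$ steps the record of rank $j$ can be brought to queue $j$, for all $j\le N$ at once. At the same cost, one record can later be carried along each of these $N$ routes, in either direction.*

The Agree blocks use the first part of Lemma 2.

### 4.2 Choice of the permutations

Suppose that position $j\in[N]$ guarantees a service rate $f_j$, with $1\ge f_1\ge\dots\ge f_N\ge0$. We want permutations $\sigma_1,\dots,\sigma_J$, from queues to positions, whose average meets the demands $d$. We give the best position to the largest remaining demand. Let $x^0=Jd$ and, for $a=1,\dots,J$,
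$$\sigma_a(i)=\text{rank of }x_i^{a-1}\text{ in decreasing order},\qquad x_i^a=x_i^{a-1}-f_{\sigma_a(i)}, \tag{2}$$
with ties broken by identifier.

**Lemma 3.** *For every $d\in\mathbb R^N$ and every $i$,*
$$\frac1J\sum_{a=1}^Jf_{\sigma_a(i)}\ge d_i+\Delta(d,f)-\frac1J .$$

This rule replaces both the convex program and the Birkhoff–von Neumann decomposition of ADeQuA. It needs only $J$ sorts, and its error does not depend on $N$.

### 4.3 Choice of the servers to explore

In phase $p$, position $j$ has the *tolerance*
$$w_j^p=2^{-p}\,\frac{N}{N-j+1}.$$
The $j$-th best server can be tried cheaply from positions $j,\dots,N$. When $j$ is close to $N$ there are few such positions, so we ask for less accuracy. This costs little, because the margin involves averages over the first $k$ positions and $w_j^p$ increases with $j$:
$$\frac1k\sum_{j\le k}w_j^p\le\frac1N\sum_{j\le N}w_j^p\le2^{-p}(1+\ln N)\le\ell\,2^{-p}. \tag{3}$$

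Each owner writes its candidates in a list, repeating $k$ consecutively $z_k$ times. It *offers* the $u$-th entry of this list in slot $u \pmod J$. Since $z_k\le J$, candidate $k$ is offered in $z_k$ distinct slots. A pool has at most $b$ offers per slot and at most $Jb$ candidates.

**Algorithm 2: the Plan block of phase $p$.**

1. *Sort the servers.* Each owner pads its candidates to $Jb$ records with dummies. The records are sorted by decreasing $L_k$, with ties broken by index and dummies last. The first $N$ are the *incumbents* $k_1,\dots,k_N$. Queue $j$ receives $k_j$ and $v_j=L_{k_j}$, where a dummy means no server and $v_j=0$. The owners of the incumbents are notified along the reverse routes. Queue $j$ computes the *floor* $f_j$, which is $(v_j-w_j^p)_+$ rounded down to a multiple of $1/D$.
2. *Sort the queues.* Run (2). For each slot $a$, the records $(x_i^{a-1},i)$ are sorted, and queue $j$ returns $(k_j,f_j)$ to the queue of rank $j$.
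3. *Lend the pools.* For each slot $a$, draw a fresh shared uniform shift $c_a\in[N]$. Queue $i+c_a \pmod N$ sends queue $i$ its offers for slot $a$ that are not incumbents, with their columns and their values $L_k$. Queue $i$ *accepts* those with $L_k\ge f_{\sigma_a(i)}$.
4. *Define the schedule.* For the pair $(a,h)$, queue $i$ uses the $h$-th entry of pool $i+c_a$ if it accepted that entry in slot $a$. Otherwise, and always when $h=0$, it uses the incumbent $k_{\sigma_a(i)}$.

The Report block uses the same routes. For each slot $a$, queue $i$ returns the counts of its accepted servers to their owner in $b$ steps. It also sends the counts of its incumbent to queue $\sigma_a(i)$, along the route of the $a$-th sort. Queue $j$ adds up the counts of $k_j$ over the slots and returns them to the owner along the route of item 1.

By Lemma 2, Plan and Report each take $O(Jb\ell^2)$ steps. Empty records are used as padding, so the patterns depend only on $N$, $J$, $b$ and the shifts.

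### 4.4 Stability guarantees

Call epoch $T$ *mature* if $T\ge C_0\ell^{12}\kappa/\Delta$, where $C_0$ is a sufficiently large absolute constant. This notion is used only in the analysis.

**Lemma 4.** *In a mature epoch, whatever happened in earlier epochs, the following hold w.h.p.*

1. *Every instruction can be carried out, every record is delivered correctly, and $J=\Theta(\ell^{-3}\sqrt{T/\kappa})$.*
2. *For every $p\le P$, schedule $p$ is collision-free and gives each queue $i$ a rate of at least $\lambda_i+\Delta-O(\ell2^{-p})$.*

Inaccurate schedules are tested rarely, so every phase loses only $O(\ell2^{-P})=\tilde O(\sqrt{\kappa/T})$ in rate. The queues stop growing once this loss falls below $\Delta$, which gives the main result.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds. If $\eta>1$ and all queues run SoLeQ, then for all $t$ and $r\ge1$,*
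$$\mathbb E\Big[\max_{i\in[N]}(Q_t^i)^r\Big]^{1/r}\le\frac{C\kappa H^{12}}{\Delta}\,\mathbf 1\Big\{t\le\frac{C\kappa H^{12}}{\Delta^2}\Big\}+C_r\frac{\ln(2N/\Delta)}{\Delta},$$
*where $\kappa=K/(N\underline\lambda)$ and $H=\ln(2K/(\underline\lambda\Delta))$. In particular, the system is strongly stable.*

Since $H^{12}\lesssim(K/(\underline\lambda\Delta))^{1/4}$, this bound implies that of Theorem 2 on every instance, up to the value of $C_r$. When $N\underline\lambda\ge1$, it is within a factor $C_rH^{12}$ of Proposition 1. Summing over the queues, the whole system holds $\tilde O(K/(\underline\lambda\Delta))$ packets. For constant $\underline\lambda$, this is the order that a single learning queue must already pay.

## 5 Conclusion

Decentralized queues can divide the cost of learning almost as well as a central controller. When $N\underline\lambda\ge1$, the optimal worst-case queue length is $K/(N\underline\lambda\Delta)$ up to logarithmic factors.

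Two gaps remain. The exponent $12$ has not been optimized, and the result concerns orders of growth: we make no claim about performance on small systems. Also, when $N\underline\lambda<1$, the upper and lower bounds differ by a further factor of order $1/(N\underline\lambda)$. Closing this gap would seem to require a protocol that does not wait for the slowest queues.

## A Proof of Proposition 1

Take $\lambda_1=\frac12$ and $\lambda_i=\underline\lambda$ for $i\ge2$. In instance $k\in[K]$, server $k$ has rate $\frac12+\Delta$ and the others have rate $\frac12-\Delta$. The margin is $\Delta$, because $\frac12-\Delta-\underline\lambda\ge\Delta$. In the auxiliary instance $0$, all servers have rate $\frac12-\Delta$.

Let $R$ be the maximum in the statement and let $t=\lfloor R/(200\Delta^2)\rfloor$. If $t=0$, then $R/\Delta<25$, and the claim follows from $\mathbb E[Q_1^1]\ge\frac12\cdot\frac38$. Assume from now on that $t\ge1$.

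Let $\mathbb P_k$ be the law of all observations in the first $t$ rounds of instance $k$. Let $n_k$ be the number of these rounds in which server $k$ receives a packet. Let $X_k$ be the fraction of these rounds in which queue $1$ sends to server $k$, so that $\sum_kX_k\le1$. The divergence between the two Bernoulli laws, in either direction, is $2\Delta\ln\frac{1+2\Delta}{1-2\Delta}\le11\Delta^2$. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le11\Delta^2\,\mathbb E_0[n_k],\qquad \mathrm{KL}(\mathbb P_k\|\mathbb P_0)\le11\Delta^2t .$$

We bound $\xi=\frac1K\sum_k\mathbb E_k[X_k]$ in two ways. First, no more packets are cleared than arrive, so $\frac38\sum_k\mathbb E_0[n_k]\le(1+N\underline\lambda)t$. The inequalities of Pinsker and Jensen yield
$$\xi\le\frac1K+\sqrt{15\Delta^2(1+N\underline\lambda)\,t/K}.$$
Second, the Donsker–Varadhan inequality and the bound $K^x\le1+Kx$ on $[0,1]$ give
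$$\mathbb E_k[X_k]\ln K\le \mathrm{KL}(\mathbb P_k\|\mathbb P_0)+\ln\mathbb E_0[K^{X_k}]\le11\Delta^2t+\ln(1+K\,\mathbb E_0[X_k]).$$
Averaging over $k$ and using concavity, $\xi\le(11\Delta^2t+\ln2)/\ln K$.

If $R=K/(1+N\underline\lambda)$, the first bound is at most $\frac1{16}+\sqrt{0.075}<\frac38$. If $R=\ln K$, the second is at most $0.055+\frac14<\frac38$. Hence some $k$ has $\mathbb E_k[X_k]\le\frac38$, and in that instance
$$\mathbb E_k[Q_t^1]\ge\frac t2-t\Big(\frac12-\Delta+2\Delta\cdot\frac38\Big)=\frac{t\Delta}4\ge\frac{R}{1600\Delta}.\qquad∎$$

## B Proofs of Section 4

### B.1 Proof of Lemma 1

Distinct pairs use distinct servers, because $N\le K$. Fix a pair and a trial. Call one of the last $m$ rounds *useful* if it is special and the coin of the pair's server succeeds. The number of useful rounds is binomial with parameters $m$ and $\alpha\bar\mu$. Each of the two queues fails to set a packet aside with probability at most $\exp(-m\underline\lambda)$.

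We have $m=\lfloor D/(9cs\ell^3)\rfloor$. So if $C_1$ is large enough, then with probability at least $8/9$ both packets exist and there are at least two useful rounds. Condition on this event, which is independent of the labels.

If the first useful round has the correct label, the sender is silent and the receiver votes correctly. Otherwise the sender's packet, which is strictly older, is cleared. The receiver then votes for the label of the second useful round. The vote is thus correct with conditional probability $3/4$, and with probability at least $2/3$ overall.

Given the bit, a vote depends only on the arrivals, coins and shared variables of its own trial, so the votes are independent. By Hoeffding's inequality, more than half of the $\ell^2$ trials give a correct vote, except with probability $\exp(-\ell^2/18)$. The block carries at most $ND\le2^\ell$ bits, and a union bound concludes. ∎

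### B.2 Proof of Lemma 2

For the first part, in step $u=0,1,\dots$ queue $i$ sends the best value it has seen to queue $i+2^u\pmod N$. After $u$ steps, each queue knows the best value among $2^u$ cyclically consecutive queues.

For the second part we use two classical facts (see Knuth, 1998).

- For every $N$ there is a sorting network on $N$ wires with $O(\log^2(2N))$ layers of disjoint comparators (Batcher, 1968).
- Suppose each wire holds $m$ items, and each comparator is replaced by the operation that merges its $2m$ items and splits them into the first $m$ and the last $m$. Then wire $q$ ends with the items of ranks $(q-1)m+1,\dots,qm$ (Baudet and Stevenson, 1978).

Let the queues be the wires. A layer takes $m$ steps, in which the two queues of each comparator exchange their records. We then use $m$ more steps. In the $u$-th of them, queue $q$ sends its $u$-th record to queue $(q-1)m+u$, if this number is at most $N$.

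Each queue remembers where every record came from and where it went. Repeating the patterns, or reversing them, therefore carries a new record along each route. ∎

### B.3 Proof of Lemma 3

We maintain an ordered partition of the queues into groups $B_1,B_2,\dots$. The *interval* of $B_1$ consists of the first $|B_1|$ positions, that of $B_2$ of the next $|B_2|$ positions, and so on. The *spread* of a group with interval $[j_1,j_2]$ is $f_{j_1}-f_{j_2}$. Let $\sigma_{J+1}$ be the ranking of $x^J$. We claim that for every $a\le J$ there is a partition such that:

- (i) each group occupies exactly its interval in each of $\sigma_1,\dots,\sigma_{a+1}$;
- (ii) on each group, the values of $x^a$ differ by at most the spread.

For $a=0$, take singletons in the order of $\sigma_1$. Now assume the claim for $a-1$, and write $x=x^{a-1}$ and $x'=x^a$. If $i$ and $i'$ lie in one group and $\sigma_a(i)<\sigma_a(i')$, then
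$$x'_i-x'_{i'}=(x_i-x_{i'})-(f_{\sigma_a(i)}-f_{\sigma_a(i')}).$$
Both terms in parentheses lie between $0$ and the spread, so (ii) holds for $x'$.

Next, as long as two consecutive groups $B,B'$ satisfy $\min_Bx'\le\max_{B'}x'$, merge them. The merged group occupies its interval in $\sigma_1,\dots,\sigma_a$. To check (ii), let the two intervals be $[j_1,j_2]$ and $[j_2+1,j_3]$. The merging condition gives
$$\max_Bx'-\min_{B'}x'\le(f_{j_1}-f_{j_2})+(f_{j_2+1}-f_{j_3})\le f_{j_1}-f_{j_3}.$$
For the other direction, let $i\in B$ and $i'\in B'$ hold positions $j_2$ and $j_2+1$ in $\sigma_a$. Since $x_i\ge x_{i'}$, we have $x'_{i'}-x'_i\le f_{j_2}-f_{j_2+1}$. Therefore
$$\max_{B'}x'-\min_Bx'\le(f_{j_2+1}-f_{j_3})+(f_{j_2}-f_{j_2+1})+(f_{j_1}-f_{j_2})=f_{j_1}-f_{j_3}.$$
So (ii) is preserved. When no merge remains, the groups are strictly ordered by $x'$, and they occupy their intervals in $\sigma_{a+1}$ as well. This proves the claim.

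Take $a=J$ and $k=|B_1|$. By (i), $B_1$ contains a largest entry of $x^J$, and the average of $x^J$ on $B_1$ is
$$\frac Jk\Big(\sum_{i\in B_1}d_i-\sum_{j\le k}f_j\Big)\le-J\Delta(d,f).$$
By (ii), $\max_ix_i^J\le1-J\Delta(d,f)$. The lemma follows because $x_i^J=Jd_i-\sum_af_{\sigma_a(i)}$. ∎

### B.4 Proof of Lemma 4

We use Bernstein's inequality in the following form. If $X$ is a sum of independent $[0,1]$-valued variables and $\mathbb E[X]=m$, then with probability at least $1-2\exp(-\ell^2/2)$,
$$|X-m|\le\ell\sqrt m+\ell^2\le\tfrac12m+\tfrac32\ell^2. \tag{4}$$
When $m\ge6\ell^2$, this gives $m/4\le X\le2m$.

We go through the blocks in order. In each one we assume that the estimates claimed for earlier blocks hold and that earlier records were delivered. A union bound over the first failure then gives the lemma. The hidden constants do not depend on $C_0$, and $\ell\ge\log_2C_0$, so we may take $\ell$ larger than any of them. Neither samples nor trials depend on what is sent in ordinary rounds, so earlier epochs play no role.

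**Count and Agree.** By maturity, $D\underline\lambda\ge D/\kappa\gtrsim\ell^{11}$. By (4), w.h.p. $d_i\in[\lambda_i/4,2\lambda_i]$ and $|d_i-\lambda_i|\le2\ell/\sqrt D$ for all $i$.

Each Agree block carries $s\le\ell$ steps at density $\alpha=\sqrt{K/(NT)}\le1$. By (1), $\bar\mu\ge\frac NK\sqrt{\underline\lambda\Delta}$, and so
$$D\alpha\bar\mu\gtrsim\ell^{-1}\sqrt{T\Delta/\kappa}\ge\ell^5 .$$
As $s\ell^3\le\ell^4$, Lemma 1 applies to both Agree blocks.

All queues thus obtain the same $\hat\kappa\in[\kappa,8\kappa]$. It follows that $J=\Theta(\ell^{-3}\sqrt{T/\kappa})$ and $J\ge\ell^3$. In particular, $P\ge0$ and all densities are at most $1$. Using $G\le2K/N$, we also get
$$\frac{D\underline\lambda}{G}\ge\frac D{2\kappa}\gtrsim\ell^5J^2,\qquad \frac{\ell^2}J\le2^{-P}\le\frac{2\ell^2}J,\qquad \|d-\lambda\|_\infty+\frac1D\le\frac1J. \tag{5}$$

**Survey.** Special rounds of this block have no collisions. Each round independently gives a sample of server $k$ with probability at least $\underline\lambda/(JG)$. By (4) and (5), w.h.p. every server gets $\gtrsim\ell^5J$ samples.

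The sampling rounds are determined by arrivals and shared variables. Given these rounds, the outcomes are independent Bernoulli variables with mean $\mu_k$. By (4), w.h.p. $|\hat\mu_k-\mu_k|\le\mu_k/2+1/(2J)$ for all $k$. This implies
$$z_k\le3J\mu_k,\qquad\text{and}\qquad z_k\ge J\mu_k/4\ \text{ if }J\mu_k\ge6. \tag{6}$$
For the first inequality, note that $z_k\ge1$ forces $\frac12\le\frac32J\mu_k$.

The total service rate of a pool is a sum of $G$ independent $[0,1]$-valued variables, one per column, and has mean $K\bar\mu/N$. By (4), w.h.p. it is $O(K\bar\mu/N+\ell^2)$ for every pool. With (6) and (1), we obtain
$$b\le G,\qquad b\lesssim K\bar\mu/N+\ell^2\lesssim\ell^2\kappa\bar\mu. \tag{7}$$

**Delivery in Plan and Report.** These blocks have $s\ell^3=O(Jb\ell^5)$ and $\alpha=\ell^3/J$. By (5) and (7),
$$D\underline\lambda\gtrsim G\ell^5J^2\ge Jb\ell^8,\qquad D\alpha\bar\mu\gtrsim J\ell^8\kappa\bar\mu\gtrsim Jb\ell^6 .$$
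So Lemma 1 applies. Every transmitted number is an integer or a multiple of $1/D$, of absolute value at most $2^{O(\ell)}$, and so fits in a record. We may therefore analyze the schedules and counts that error-free delivery produces.

**An invariant.** Let $1^*,2^*,\dots$ list the servers by decreasing true rate. We prove by induction that w.h.p., at the start of each phase $p$,
$$0\le L_k\le\mu_k\ \text{ for all }k,\qquad L_{j^*}\ge\mu_{(j)}-w_j^p\ \text{ for all }j\le N. \tag{$I_p$}$$
Property $(I_0)$ holds because $L=0$ and $w_j^0\ge1$.

**$(I_p)$ gives a good schedule.** Servers that are not candidates have $L_k=0$, so $v_j$ is the $j$-th largest entry of $L$. The sequence $\mu_{(j)}-w_j^p$ decreases with $j$. Hence all of $L_{1^*},\dots,L_{j^*}$ are at least $\mu_{(j)}-w_j^p$, and
$$\mu_{(j)}-w_j^p\le v_j\le\mu_{(j)}. \tag{8}$$
The floors are nonincreasing, lie in $[0,1]$, and satisfy $f_j\ge\mu_{(j)}-2w_j^p-1/D$. Sorting does not increase distances in the sup norm, so (3) and (5) give
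$$\Delta(d,f)\ge\Delta-2\ell2^{-p}-1/J .$$

For a given pair $(a,h)$, the queues have distinct incumbents and borrow disjoint pools, and no accepted server is an incumbent. The schedule is therefore collision-free. Any server $k$ used by queue $i$ in slot $a$ has $\mu_k\ge L_k\ge f_{\sigma_a(i)}$, and a queue with no server has floor $0$. By Lemma 3 and (5), the rate of queue $i$ is at least
$$d_i+\Delta(d,f)-1/J\ge\lambda_i+\Delta-2\ell2^{-p}-3/J\ge\lambda_i+\Delta-3\ell2^{-p}.$$

**$(I_p)$ gives $(I_{p+1})$ for $p<P$.** As in the Survey, the $n$ samples of server $k$ in the Test block are independent Bernoulli variables once their rounds are given. By (4), w.h.p. $|S-n\mu_k|\le\ell\sqrt{n\mu_k}+\ell^2$ for every $k$.

If $S\le n\mu_k$, then $L_k\le\mu_k$ directly. Otherwise $S-n\mu_k\le\ell\sqrt S+\ell^2$, and again $L_k\le\mu_k$. Moreover $\sqrt S\le\sqrt{n\mu_k}+\ell$, so for $n\ge1$ the new estimate satisfies
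$$\mu_k-L_k\le2\ell\sqrt{\mu_k/n}+3\ell^2/n+1/D. \tag{9}$$

Fix $j\le N$, and put $k=j^*$ and $\theta=(N-j+1)/N$. If $\mu_k\le w_j^{p+1}$, there is nothing more to prove. Otherwise
$$\mu_k\theta>2^{-p-1}\ge\ell^2/J,$$
and by (6) server $k$ is a candidate with $z_k\ge J\mu_k/4$.

We claim that w.h.p. schedule $p$ uses $k$ for at least $J\mu_k\theta/8$ pairs $(a,h)$. If $k$ is an incumbent, it is used for all $J$ pairs $(a,0)$. If it is not, then $(I_p)$ and (8) show that its estimate at the start of the phase satisfies
$$L_k\ge(\mu_{(j)}-w_j^p)_+\ge(v_{j'}-w_{j'}^p)_+\ge f_{j'}\qquad\text{for all }j'\ge j .$$
So an offer of $k$ is accepted whenever the borrower holds one of the positions $j,\dots,N$. The permutations and the offers are determined before the shifts $c_a$ are drawn. The positions of the borrowers in the $z_k$ slots are therefore independent and uniform on $[N]$. The number of acceptances thus dominates a binomial variable with mean $z_k\theta\ge J\mu_k\theta/4\ge\ell^2/4$. By Chernoff's bound, it is at least half this mean except with probability $\exp(-\ell^2/32)$. This proves the claim.

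Given the schedule, each round of the Test block independently gives a sample of $k$ with probability at least
$$2^{p-P}\cdot\frac{\mu_k\theta}{8(G+1)}\cdot\underline\lambda .$$
By (5), $J^22^{-P}\ge\ell^42^P\ge\ell^42^p$, so the expected number of samples is
$$\gtrsim\ell^5J^2\,2^{p-P}\mu_k\theta\ \ge\ \ell^94^p\mu_k\theta\ \ge\ \ell^92^{p-1}.$$
By (4), w.h.p. $n$ is at least a quarter of its expectation. Then (9), together with $1/D\le1/J\le2^{-p}/\ell^2$, gives
$$\mu_k-L_k\lesssim\frac{2^{-p}}{\ell^{7/2}\sqrt\theta}+\frac{2^{-p}}{\ell^7}+\frac{2^{-p}}{\ell^2}\lesssim\frac{w_j^{p+1}}{\ell^2}.$$
For large $\ell$, the left side is therefore at most $w_j^{p+1}$. This proves $(I_{p+1})$. We have used $2^{O(\ell)}$ events in total, which completes the proof. ∎

### B.5 Proof of Theorem 3

Let $T_0$ be the first epoch from which all epochs are mature. An epoch $T\ge T_0$ *fails* as soon as one of the conclusions of Lemma 4 is violated. A round $t$ of epoch $T$ is *sound* if $T>T_0$, epoch $T/2$ did not fail, and epoch $T$ has not failed before round $t$. Soundness is determined by the history $\mathcal F_{t-1}$.

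**Service in sound rounds.** Let $A_t^i$ indicate an arrival at queue $i$ in round $t$. Let $Y_t^i=1$ if round $t$ is sound, a schedule is played in it, and the coin of the server assigned to $i$ succeeds. Let $Y_t^i=0$ otherwise.

In a sound round, Lemma 4 and (5) bound the losses relative to $\lambda_i+\Delta$ as follows.

- The last schedule of epoch $T/2$ loses $O(\ell^6\sqrt{\kappa/T})$.
- In a Test block, schedule $p$ loses $O(\ell2^{-p})$ and is played with probability $2^{p-P}$. This contributes $O(\ell2^{-P})=O(\ell^3/J)$.
- In any other block, the round is special with probability at most $\max(\sqrt{K/(NT)},\ell^3/J)$.

Hence, for an absolute constant $C_2$, every sound round of epoch $T$ satisfies
$$\mathbb E[Y_t^i\mid\mathcal F_{t-1}]\ge\lambda_i+\Delta-\delta_T,\qquad\delta_T=C_2\ell^6\sqrt{\kappa/T}. \tag{10}$$

At most one packet per queue is set aside, and the schedules played in sound rounds are collision-free. So queue $i$ clears a packet whenever $Y_t^i=1$ and $Q_{t-1}^i+A_t^i\ge2$. This gives
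$$(Q_t^i-1)_+\le\big((Q_{t-1}^i-1)_++A_t^i-Y_t^i\big)_+,$$
and by induction
$$Q_t^i\le1+\max_{0\le s\le t}\sum_{u=s+1}^t(A_u^i-Y_u^i). \tag{11}$$

**Decomposition.** For a round $u$ of epoch $T$, let $g_u=(\delta_T-\Delta/2)_+$ if $u$ is sound, and $g_u=1$ otherwise. Define the deterministic sequence $\bar g_u$ by $\bar g_u=(\delta_T-\Delta/2)_+$ if $T>T_0$, and $\bar g_u=1$ otherwise. A failure affects only its own epoch and the next, so
$$\sum_u(g_u-\bar g_u)_+\le F:=\sum_{T\ge T_0}3T\,\mathbf 1\{\text{epoch }T\text{ fails}\}.$$
Put $Z_u^i=A_u^i-Y_u^i-g_u+\Delta/4$. Then (11) gives
$$\max_iQ_t^i\le1+F+M_t+\Gamma_t, \tag{12}$$
where
$$M_t=\max_{i,\ s\le t}\sum_{u=s+1}^tZ_u^i,\qquad \Gamma_t=\max_{s\le t}\sum_{u=s+1}^t\Big(\bar g_u-\frac\Delta4\Big).$$

**The failures.** In epoch $2^\nu$ we have $\ell\ge\nu$. Lemma 4 and Minkowski's inequality give
$$\mathbb E[F^r]^{1/r}\le\sum_{\nu\ge0}3\cdot2^\nu\big(C\exp(-\nu^2/C)\big)^{1/r}\le C_r .$$

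**The fluctuations.** Given $\mathcal F_{u-1}$, the variable $Z_u^i$ lies in an interval of length $2$. Its conditional mean is at most $-\Delta/4$, by (10) in sound rounds and by (1) in the others. Hoeffding's lemma gives
$$\mathbb E[\exp(\Delta Z_u^i/4)\mid\mathcal F_{u-1}]\le\exp(-\Delta^2/32).$$
By Markov's inequality and a union bound over $i$ and $s$, for every $x>0$,
$$\mathbb P(M_t\ge x)\le N\exp(-\Delta x/4)\sum_{n\ge1}\exp(-n\Delta^2/32)\le\frac{32N}{\Delta^2}\exp(-\Delta x/4).$$
Thus $\mathbb E[M_t^r]^{1/r}\le C_r\ln(2N/\Delta)/\Delta$.

**The cost of learning.** Since $2^\ell\le4KT$, any epoch with $T\lesssim\ell^{12}\kappa/\Delta^2$ has $\ell=O(H)$. Epoch $T_0/2$ is not mature, so $T_0\lesssim\kappa H^{12}/\Delta$. Likewise, $\delta_T>\Delta/2$ implies $\ell=O(H)$ and $T\lesssim\kappa H^{12}/\Delta^2$.

Hence $\bar g_u$ vanishes after some round $\tau\lesssim\kappa H^{12}/\Delta^2$. Summing a geometric series over the epochs,
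$$\Gamma:=\sum_u\bar g_u\lesssim T_0+\sum_{T\le\tau}H^6\sqrt{\kappa T}\lesssim\frac{\kappa H^{12}}\Delta .$$
We have $\Gamma_t\le\Gamma$ for all $t$. Moreover $\Gamma_t=0$ once $t\ge\tau+4\Gamma/\Delta$, and this threshold is $O(\kappa H^{12}/\Delta^2)$. Substituting the three bounds in (12) proves the theorem. ∎
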